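\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,hmargin=3cm,vmargin=3.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Bc}{\mathcal B}
\newcommand{\gain}{\mathsf G}
\newcommand{\cost}{\mathsf C}
\newcommand{\Cb}{\mathrm C_{\rm b}}
\newcommand{\Ccinf}{\mathrm C_{\rm c}^\infty}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Cov}{\operatorname{Cov}}
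\newcommand{\Cpl}{\operatorname{Cpl}}
\newcommand{\psd}{\operatorname{Sym}^d_+}
\renewcommand{\d}{\mathrm d}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[An invariance principle for dynamic risk measures]{An invariance principle for dynamic risk measures with mean-preserving transport penalties, and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dynamic risk measure can be built by discretizing a L\'evy-driven reference model, penalizing changes of the one-step law by a transport cost, and sending the step size to zero. We ask when the result depends only on the reference model and not on the approximating random walk. We consider mean-preserving transports, which can lower the volatility as well as raise it, and translation-invariant costs that may vary with the step size. The costs are assumed to grow at least quadratically, to allow displacements of diffusive size, and to enter through a convex function that makes the penalty superquadratic. We work along step sizes for which the costs $\Gamma$-converge at the diffusive scale and at the unit scale. Then the limit is independent of the discretization if and only if the costs converge to one and the same quadratic form at the diffusive scale and at all larger vanishing scales. Independence for a single nondegenerate Brownian motion already forces this condition. The condition in turn gives convergence for every L\'evy process, without moment assumptions, to a convex monotone semigroup. Its generator combines a Bures--Wasserstein cost for the covariance with a transport of the L\'evy measure. Within this class of penalties, volatility uncertainty that does not depend on the discretization therefore always comes with jump uncertainty.
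\end{abstract}

\maketitle

\section{Introduction}

Continuous-time models in finance are often derived from discrete approximations. For linear expectations, the choice of approximation does not matter: by Donsker's theorem, binomial, trinomial and Gaussian random walks with the same mean and variance have the same limit. Under model uncertainty this is less clear. The alternative models are placed around the approximating law, and they may retain features of it that the central limit theorem forgets.

Fuhrmann, Kupper and Nendel \cite{FKN26} study one-step risk evaluations
\[
(I_hf)(x)=\sup_\nu\bigg(\int_{\R^d}f\big(\psi_h(x)+z\big)\,\nu(\d z)-\alpha_h(\nu)\bigg),
\]
where $\alpha_h$ penalizes the transport from a reference law $\mu_h$ to $\nu$. They obtain a dynamic risk measure as the limit of $I_h^kf$ for $h\to0$ and $kh\to t$. The laws $\mu_h$ need not be the marginals of a L\'evy process, but only the steps of random walks that approximate one. In all their examples, the nonlinear part of the limiting generator is unaffected by this choice. At the diffusive scale $\sqrt h$ they use martingale couplings and find a correction $G(\nabla^2f)$. Since $G$ vanishes on negative semidefinite matrices, this describes an agent who allows for the volatility to be higher than modelled, but never lower.

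To allow for both, it is natural to require only that the transport preserves the mean. This is all that is needed for the perturbed walk to be a martingale when the reference walk is one. However, the limit may then depend on the approximation. Take a one-dimensional Brownian motion with volatility $\sigma$, and mean-preserving $p$-Wasserstein balls of radius $\varrho\sqrt h$, where $p>2$ and $0<\varrho\le\sigma$. The binomial walk leads to the volatility interval $[\sigma-\varrho,\sigma+\varrho]$, whereas a trinomial walk that moves rarely leads to $[\sigma,\sqrt{\sigma^2+\varrho^2}]$, see Example~\ref{ex.p}. This raises the question of the present paper:
\begin{center}
\emph{For which transport costs is the dynamic risk measure determined\\ by the continuous-time reference model alone?}
\end{center}

\subsection{Main results}
We fix step sizes $h_n\to0$ and consider the penalties
\begin{equation}\label{eq.alpha}
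\alpha_n(\nu):=\inf_{\pi\in\Cpl_0(\mu_n,\nu)}h_n\,\theta\bigg(\frac1{h_n}\int c_n(z-y)\,\pi(\d y,\d z)\bigg),
\end{equation}
where $\Cpl_0(\mu_n,\nu)$ is the set of couplings under which $z-y$ is integrable with mean zero. The function $\theta$ is convex and may take the value $\infty$, so that transport balls are included. The costs $c_n$ need not be convex, continuous, or rescalings of one function. We assume that they grow at least quadratically, that small multiples of $\sqrt{h_n}$ can be travelled at cost $O(h_n)$, and that either $\theta$ is superlinear or the costs are superquadratic. We also assume that $c_n$ and $h_n^{-1}c_n(\sqrt{h_n}\,\cdot\,)$ have $\Gamma$-limits $c$ and $\ph$, which is always true along a subsequence. The precise conditions are listed in Section~\ref{sec.setup}.

Under these assumptions, Theorem~\ref{thm.main} shows that the following are equivalent:
\begin{itemize}
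\item $\ph$ is a positive definite quadratic form, and $r_n^{-2}c_n(r_n\,\cdot\,)$ $\Gamma$-converges to $\ph$ whenever $\sqrt{h_n}\le r_n\to0$;
\item for every L\'evy process, all approximating random walks lead to the same dynamic risk measure;
\item for one Brownian motion with positive definite covariance, all approximating random walks lead to asymptotically equal risk evaluations.
\end{itemize}
In particular, among the Wasserstein distances of order $p\ge2$, only $p=2$ obeys an invariance principle.

When these statements hold, we identify the risk generator. If the reference model has generator $L$, Gaussian covariance $\Sigma$ and L\'evy measure $\kappa$, then
\begin{align*}
(Af)(x)=(Lf)(x)+\sup_{a,K}\bigg(&\frac12\tr\big((a-\Sigma)\nabla^2f(x)\big)-\theta\Big(\Bc(a)+\int c(u)\,K(\d y,\d u)\Big)\\
&+\int f(x+y+u)-f(x+y)-\langle\nabla f(x),u\rangle\,K(\d y,\d u)\bigg)
\end{align*}
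for smooth $f$ with compact support. Here $a$ is an alternative covariance, and $\Bc(a)$ is its squared Bures--Wasserstein distance from $\Sigma$ with respect to $\ph$. The measure $K$ moves jumps $y$ of the reference model to $y+u$, and its mass on $\{y=0\}$ creates new jumps. These new jumps cannot be avoided: even for a Brownian reference model the generator is nonlocal (Corollary~\ref{cor.nonlocal}). Hence no penalty in our class produces the same $G$-expectation from all discretizations of a nondegenerate Brownian motion.

The proof of necessity treats the reference law as an additional optimization variable. If all discretizations have the same value, then one pair of Lagrange multipliers is almost optimal for all of them at once. The integral of the associated dual potential then depends on the first two moments only. This forces the potential to be quadratic at every small scale, and a Legendre transform carries the property over to the cost.

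\subsection{Related literature}
Wasserstein uncertainty of order $p>1$ and size $h$ per step turns into drift uncertainty in the limit, cf.\ \cite{BEK,FKN23,NNPS}. Bartl, Eckstein and Kupper \cite{BEK} mention, as two separate possible extensions, a mean constraint and the use of approximating laws such as binomial ones. Approximating laws are treated in \cite{FKN26}, for unconstrained transport at scale $h$ and for martingale transport at scale $\sqrt h$. In \cite[Examples 2.1 and 2.3]{BKS}, the martingale constraint is relaxed, for $p>2$, to an orthogonality condition on $y$ and $z-y$, which again can only raise the volatility. Sensitivities for small radii are computed in \cite{NS} under a mean constraint in one period, and in \cite{JO} for causal transport. We are not aware of earlier work that characterizes the costs for which the limit is independent of the approximation. In spirit, such a characterization is related to the theorem of Kupper and Schachermayer \cite{KS}, in which law invariance and time consistency single out the entropic risk measures.

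Local limits, such as those in Example~\ref{ex.p}, belong to the theory of Peng's central limit theorem \cite{Peng}, see also \cite{DNS}. Suprema of L\'evy generators describe nonlinear L\'evy processes, cf.\ \cite{NN}. Optimal transport between L\'evy measures appears in \cite{GMS}. Kang and Lim \cite{KL} combine it with the Bures--Wasserstein distance \cite{Gelbrich} in order to find optimal Markovian couplings of two given square-integrable L\'evy processes. For $c_n(u)=|u|^2$, the cost in our generator has the same two ingredients. Here it arises as a limit along arbitrary triangular arrays. That a critical moment bound lets jumps enter a scaling limit is also noted in \cite{GYK}, for first moments and first-order equations.

Our Lagrangian relaxation is of the kind used in distributionally robust optimization, cf.\ \cite{BM}. A general theory of Chernoff approximations for convex monotone semigroups is developed in \cite{BKN}. We give a direct proof of the version needed here, using Krylov's mollification argument \cite{Krylov} and cut-off functions as in the appendix of \cite{FKN26}.

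Section~\ref{sec.setup} fixes the assumptions and proves an a priori estimate. Section~\ref{sec.quadratic} computes the generator for asymptotically quadratic costs. Section~\ref{sec.converse} shows that, for the other costs in our class, the generator depends on the discretization. Section~\ref{sec.chernoff} transfers both results to the dynamic risk measures, with the help of a localization lemma from the appendix.

\section{Setup and preliminaries}\label{sec.setup}

All function spaces are over $\R^d$, and $\psd$ is the set of positive semidefinite $d\times d$ matrices. A sequence in $\Cb$ converges in the mixed topology if it is uniformly bounded and converges locally uniformly. For $g\in\Cb^2$ and $R\in(0,\infty]$, we put
\[
[g]_R:=\sup_{|z|\le R}\big(|\nabla g(z)|+|\nabla^2g(z)|\big)\quad\text{and}\quad\|g\|_2:=\|g\|_\infty+[g]_\infty .
\]
The letter $C$ denotes constants that do not depend on $n$.

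Functions $\ph_n\colon\R^d\to[0,\infty]$ are said to $\Gamma$-converge to $\ph$ if $\liminf_n\ph_n(w_n)\ge\ph(w)$ whenever $w_n\to w$, and if every $w$ has a recovery sequence $w_n\to w$ with $\ph_n(w_n)\to\ph(w)$. Every sequence has a $\Gamma$-convergent subsequence. A sequence $\Gamma$-converges to $\ph$ if every subsequence has a further subsequence that does, cf.\ \cite[Chapter 8]{DalMaso}.

We fix a null sequence $(h_n)\subset(0,1]$. A \emph{scale} is a null sequence $(r_n)$ with $r_n\ge\sqrt{h_n}$. Let $\tau(y):=y/(1\vee|y|)$, and let $(b,\Sigma,\kappa)$ be a L\'evy triplet with respect to the truncation $\tau$. A sequence $(\mu_n)$ of probability measures is a \emph{discretization} of $(b,\Sigma,\kappa)$ if $h_n^{-1}\int\tau\,\d\mu_n\to b$ and, for all $\delta>0$ with $\kappa(|y|=\delta)=0$,
\begin{equation}\label{eq.disc}
\frac{\mu_n}{h_n}\to\kappa\ \text{ weakly on }\{|y|>\delta\},\qquad
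\frac1{h_n}\int_{|y|\le\delta}yy^\top\d\mu_n\to\Sigma+\int_{|y|\le\delta}yy^\top\d\kappa .
\end{equation}
These are the classical conditions for convergence of the associated random walks to the L\'evy process, cf.\ \cite[Chapter 15]{Kallenberg}. By Taylor's formula, they imply that $h_n^{-1}\int(g-g(0))\,\d\mu_n$ converges to
\[
L_0g:=\langle b,\nabla g(0)\rangle+\frac12\tr\big(\Sigma\nabla^2g(0)\big)+\int g(y)-g(0)-\langle\nabla g(0),\tau(y)\rangle\,\kappa(\d y)
\]
for all $g\in\Cb^2$. They also imply that $h_n^{-1}\int1\wedge|y|^2\,\d\mu_n$ is bounded and that
\[
\eta(R):=R^{-2}+\sup_nh_n^{-1}\mu_n(|y|>R)\to0\quad\text{as }R\to\infty .
\]

The following four conditions are in force throughout the paper.
\begin{enumerate}
\item[(D)] We have $\psi_n=\id+h_nF_n$, where the maps $F_n\colon\R^d\to\R^d$ have a common Lipschitz constant $\omega$ and converge pointwise to a map $F$.
\item[(C)] The costs $c_n\colon\R^d\to[0,\infty]$ are Borel with $c_n(0)=0$, and there is $C_0\ge1$ with
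\[
|u|^2\le C_0\big(c_n(u)+h_n\big)\ \text{ for all }u,\qquad c_n(u)\le C_0h_n\ \text{ for }|u|\le\sqrt{h_n}/C_0 .
\]
\item[(G)] The function $\theta\colon[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\theta(0)=0$, $\theta\not\equiv0$, and $\theta(v_0)<\infty$ for some $v_0>0$. Moreover, either $\theta(v)/v\to\infty$ as $v\to\infty$, or for every $\ep>0$ there is $C_\ep$ with $|u|^2\le\ep c_n(u)+C_\ep h_n$ for all $n$ and $u$.
\item[(L)] The functions $c_n$ and $h_n^{-1}c_n(\sqrt{h_n}\,\cdot\,)$ have $\Gamma$-limits $c$ and $\ph$, respectively.
\end{enumerate}
Condition (L) can always be achieved by passing to a subsequence. Likewise, the reference models of \cite[Section 5]{FKN26} are, along a subsequence, discretizations that satisfy (D). The function $\theta$ is nondecreasing and grows at least linearly, and we set $\theta(\infty):=\infty$. By (C), we have $c(0)=0$ and $|u|^2\le C_0c(u)$, and $\ph\le C_0$ on the ball of radius $1/C_0$.

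Given a discretization, we define $\alpha_n$ by \eqref{eq.alpha} and
\[
(J_nf)(x):=\sup_\nu\bigg(\int f(x+z)\,\nu(\d z)-\alpha_n(\nu)\bigg),\qquad I_nf:=(J_nf)\circ\psi_n .
\]
The sublevel sets of $\alpha_n$ are tight by (C) and (G), so that these operators map $\Cb$ into itself. They are convex and monotone, map $0$ to $0$, and commute with the addition of constants. Hence they are contractions for $\|\cdot\|_\infty$. Moreover, $J_n$ does not increase Lipschitz constants.

It is convenient to write couplings as pairs $(Y,U)$ of a reference increment and a displacement. The cost of such a pair is $\cost_n(U):=h_n^{-1}\E[c_n(U)]$. The pair is \emph{admissible} for a law $\mu$ if $Y\sim\mu$, $\cost_n(U)<\infty$ and $\E[U]=0$. For $g\in\Cb$, let
\begin{equation}\label{eq.H}
\Hc_n^\mu(g):=\sup_{(Y,U)\text{ admissible}}\bigg(\frac{\E[g(Y+U)]-g(0)}{h_n}-\theta\big(\cost_n(U)\big)\bigg).
\end{equation}
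When the discretization is clear, we write $\Hc_n:=\Hc_n^{\mu_n}$. Thus $(J_ng)(0)=g(0)+h_n\Hc_n(g)$.

\begin{lemma}\label{lem.apriori}
For every discretization and every $r>0$, there is a constant $C_r$ such that the following holds for all $n$ and all $g,\tilde g\in\Cb^2$ with $\|g\|_2,\|\tilde g\|_2\le r$.
\begin{enumerate}
\item[a)] Every admissible pair that attains $\Hc_n(g)$ up to $1$ satisfies $\cost_n(U)\le C_r$.
\item[b)] For all $R\ge1$,
\[
|\Hc_n(g)-\Hc_n(\tilde g)|\le C_r\big(R\,[g-\tilde g]_{2R}+\eta(R)\|g-\tilde g\|_\infty\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $w\in\Cb^2$, $R\ge1$ and $y,u\in\R^d$,
\begin{multline*}
\big|w(y+u)-w(0)-\langle\nabla w(0),\tau(y)+u\rangle\big|\\
\le3R\,[w]_{2R}\big(1\wedge|y|^2+|u|^2\big)+2\|w\|_\infty1_{\{|y|\vee|u|>R\}} .
\end{multline*}
If $|u|\le R$, this follows from Taylor's formula for $|y|\le1$ and from the mean value theorem for $1<|y|\le R$. In the remaining cases, it follows from $1+|u|\le2(1\wedge|y|^2+|u|^2)$. For an admissible pair, we obtain
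\begin{equation}\label{eq.basic}
\frac{|\E[w(Y+U)]-w(0)|}{h_n}\le C\bigg(1+\frac{\E|U|^2}{h_n}\bigg)\big(R\,[w]_{2R}+\eta(R)\|w\|_\infty\big).
\end{equation}
Take $w=g$ and $R=1$, and compare with the displacement $U=0$. This shows that a pair as in a) satisfies $\theta(\cost_n(U))\le1+Cr(2+h_n^{-1}\E|U|^2)$. By (C) and either alternative in (G), its cost is bounded in terms of $r$. In b), both suprema may therefore be restricted to pairs of bounded cost, and we apply \eqref{eq.basic} to $w=g-\tilde g$.
\end{proof}

Since $\Hc_n(0)=0$, the sequence $(\Hc_n(g))$ is bounded for every $g\in\Cb^2$. Furthermore,
\begin{equation}\label{eq.stable}
\Hc_n(g_n)-\Hc_n(g)\to0\quad\text{if }\sup_n\|g_n\|_2<\infty\text{ and }[g_n-g]_R\to0\text{ for all }R<\infty .
\end{equation}

\section{Quadratic perturbation}\label{sec.quadratic}

In this section, we compute the limit of $\Hc_n$ under the following condition.
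\begin{enumerate}
\item[(Q)] The function $\ph$ is a positive definite quadratic form, and $r_n^{-2}c_n(r_n\,\cdot\,)$ $\Gamma$-converges to $\ph$ for every scale $(r_n)$.
\end{enumerate}
We first turn (Q) into an estimate that covers all small displacements at once.

\begin{lemma}\label{lem.uniform}
Assume (Q), and put $s_n(u):=|u|\vee\sqrt{h_n}$. For every $\ep>0$, there are $\delta>0$ and Borel maps $T_n$ such that, for all large $n$ and all $|u|\le\delta$,
\[
c_n(u)\ge\ph(u)-\ep s_n(u)^2,\qquad|T_nu-u|<\ep s_n(u),\qquad c_n(T_nu)<\ph(u)+\ep s_n(u)^2 .
\]
\end{lemma}

\begin{proof}
Suppose that, along a subsequence, there are points $u_n\to0$ at which the first inequality fails, or at which no choice of $T_nu_n$ satisfies the other two. Put $r_n:=s_n(u_n)$ along this subsequence and $r_n:=\sqrt{h_n}$ otherwise. We may assume that $u_n/r_n$ converges to some $w$. The first alternative contradicts the liminf inequality at $w$, and the second contradicts the existence of a recovery sequence for $w$.

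It remains to choose $T_n$ measurably. For fixed $n$ and $u'$, the set of all $u$ for which $T_nu:=u'$ satisfies the two strict inequalities is open. Finitely many such sets cover $\{|u|\le\delta\}$, so that $T_n$ can be chosen Borel with finitely many values.
\end{proof}

Fix a triplet $(b,\Sigma,\kappa)$. For $a\in\psd$, let
\[
\Bc(a):=\min\big\{\E[\ph(V)]\,\big|\,(X,V)\text{ centred},\ \Cov(X)=\Sigma,\ \Cov(X+V)=a\big\}.
\]
The minimum exists because only the covariance of $(X,V)$ matters, and this ranges over a compact set. For $\ph=|\cdot|^2$, it equals $\tr(\Sigma+a-2(\Sigma^{1/2}a\Sigma^{1/2})^{1/2})$, cf.\ \cite{Gelbrich}.

Let $\Kc$ be the set of measures $K(\d y,\d u)$ on $\R^{2d}\setminus\{0\}$ with $\int c(u)\,\d K<\infty$ and $K(E\times\R^d)=\kappa(E)$ for all Borel sets $E\subset\R^d\setminus\{0\}$. For $g\in\Cb^2$, put
\[
D_g(y,u):=g(y+u)-g(y)-\langle\nabla g(0),u\rangle=\int_0^1\langle\nabla g(y+su)-\nabla g(0),u\rangle\,\d s .
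\]
Then
\begin{equation}\label{eq.D}
|D_g(y,u)|\le2\|g\|_2\,|u|\,\min\big\{1,\,1\wedge|y|+|u|\big\},
\end{equation}
so that $D_g$ is integrable with respect to every $K\in\Kc$. We define the gain and the cost of $(a,K)\in\psd\times\Kc$ by
\[
\gain(a,K):=\frac12\tr\big((a-\Sigma)\nabla^2g(0)\big)+\int D_g\,\d K,\qquad\cost(a,K):=\Bc(a)+\int c(u)\,\d K .
\]

\begin{theorem}\label{thm.generator}
Assume (Q). For every discretization of $(b,\Sigma,\kappa)$ and every $g\in\Cb^2$,
\begin{equation}\label{eq.limitH}
\lim_{n\to\infty}\Hc_n(g)=\Hc(g):=L_0g+\sup_{(a,K)\in\psd\times\Kc}\Big(\gain(a,K)-\theta\big(\cost(a,K)\big)\Big).
\end{equation}
\end{theorem}

\begin{proof}
Put $\gain_n(Y,U):=h_n^{-1}\E[D_g(Y,U)]$. Admissible displacements are centred, so that
\[
\Hc_n(g)=\frac1{h_n}\int g-g(0)\,\d\mu_n+N_n\quad\text{with}\quad N_n:=\sup_{(Y,U)}\big(\gain_n(Y,U)-\theta(\cost_n(U))\big)\ge0 .
\]
We have to show that $N_n$ converges to the supremum in \eqref{eq.limitH}. With $M:=\nabla^2g(0)$,
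\begin{equation}\label{eq.taylor}
D_g(y,u)=\tfrac12\langle M(y+u),y+u\rangle-\tfrac12\langle My,y\rangle+o\big(|y|^2+|u|^2\big)\quad\text{as }(y,u)\to0 .
\end{equation}

\emph{Step 1: upper bound.} Pass to a subsequence that realizes $\limsup_nN_n$. Let $(Y_n,U_n)$ attain $N_n$ up to $1/n$, and let $K_n$ be the law of this pair divided by $h_n$. By Lemma~\ref{lem.apriori} a) and (C),
\begin{equation}\label{eq.moments}
\int1\wedge|y|^2+|u|^2+c_n(u)\,\d K_n\le C\quad\text{and}\quad K_n\big(|y|\vee|u|>R\big)\le C\eta(R).
\end{equation}
Put $O_\delta:=\{|y|\vee|u|\le\delta\}$. By Prokhorov's theorem, there are a further subsequence and a measure $K$ on $\R^{2d}\setminus\{0\}$ such that $K_n\to K$ weakly on $O_\delta^c$ for all but countably many $\delta$. By \eqref{eq.disc}, the first marginal of $K$ equals $\kappa$ away from the origin. From now on, $\delta$ runs through a fixed decreasing null sequence of such values with $K(|y|=\delta)=K(|u|=\delta)=0$.

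By a diagonal argument, we may assume that the second moment matrices of $K_n|_{O_\delta}$ converge for each $\delta$. As $\delta\downarrow0$, their limits decrease to a positive semidefinite matrix, which is the covariance of some centred vector $(X,V)$. By \eqref{eq.disc},
\[
\lim_n\int_{O_\delta}yy^\top\d K_n=\Sigma+\int_{|y|\le\delta}yy^\top\d\kappa-\int_{|y|\le\delta<|u|}yy^\top\d K=\Sigma+\int_{O_\delta}yy^\top\d K .
\]
Hence $\Cov(X)=\Sigma$. Let $a:=\Cov(X+V)$.

To estimate the cost, we use the first inequality of Lemma~\ref{lem.uniform} on $O_\delta$, noting that $\int s_n(u)^2\,\d K_n$ is bounded. On $O_\delta^c$, we combine the liminf inequality for $c_n$ with Skorokhod's representation and Fatou's lemma. Letting $n\to\infty$ and then $\delta\downarrow0$ gives
\[
\liminf_n\cost_n(U_n)\ge\E[\ph(V)]+\int c(u)\,\d K\ge\cost(a,K).
\]
In particular, $K\in\Kc$. For the gain, we use \eqref{eq.taylor} on $O_\delta$. On $O_\delta^c$, the continuous function $D_g$ is uniformly integrable by \eqref{eq.D} and \eqref{eq.moments}. The same two limits give $\gain_n(Y_n,U_n)\to\gain(a,K)$. As $\theta$ is nondecreasing and lower semicontinuous, we conclude that $\limsup_nN_n\le\gain(a,K)-\theta(\cost(a,K))$.

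\emph{Step 2: almost centred displacements.} Let $(a,K)\in\psd\times\Kc$ and $\ep>0$. We construct pairs $(Y_n,U_n)$ with $Y_n\sim\mu_n$ such that, for large $n$,
\begin{equation}\label{eq.almost}
\gain_n(Y_n,U_n)\ge\gain(a,K)-\ep,\qquad\cost_n(U_n)\le\cost(a,K)+\ep,\qquad|\E[U_n]|\le\ep\sqrt{h_n}.
\end{equation}
We first simplify $K$. Choose a small $\delta_0>0$ with $\kappa(|y|=\delta_0)=0$, and let
\[
E_0:=\big\{\delta_0\le|u|\le1/\delta_0\big\}\cap\big(\{y=0\}\cup\{|y|>\delta_0\}\big).
\]
Move the mass at each $(y,u)\notin E_0$ to $(y,0)$, and discard it if $y=0$. The set $E_0$ has finite mass. Split $\{\delta_0\le|u|\le1/\delta_0\}$ into finitely many small cells. In each cell of positive mass, move $u$ to a point at which $c$ does not exceed its average over the cell. These operations do not increase the cost. They change the gain arbitrarily little, by dominated convergence and because $D_g$ is Lipschitz in $u$, uniformly in $y$. We may thus assume that
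\[
K|_{\{u\ne0\}}=\sum_{i=1}^m\big(\gamma_i\,\mathrm{Dirac}_0+\rho_i1_{\{|y|>\delta_0\}}\kappa\big)\otimes\mathrm{Dirac}_{u_i},
\]
with $c(u_i)<\infty$, constants $\gamma_i\ge0$, and densities $\rho_i\ge0$ with $\sum_i\rho_i\le1$. By approximation in $L^1(\kappa|_{\{|y|>\delta_0\}})$, we may also assume that the $\rho_i$ are continuous. Choose $u_{i,n}\to u_i$ with $c_n(u_{i,n})\to c(u_i)$.

Let $(X,V)$ attain $\Bc(a)$. By linear regression, there is a matrix $B$ such that $V-BX$ is uncorrelated with $X$. Let $Z$ be bounded, centred and independent of $Y_n$, with $\Cov(Z)=\Cov(V-BX)$, and put $V_n:=BY_n+\sqrt{h_n}Z$. Let $T_n$ be the maps from Lemma~\ref{lem.uniform} for some $\ep'\in(0,1)$. Take $\delta\in(0,\delta_0)$ with $\kappa(|y|=\delta)=0$ so small that the lemma applies to $V_n$ on the event $\Omega_n:=\{|Y_n|\le\delta\}$ for large $n$. Given $(Y_n,Z)$, we draw $U_n$ as follows.
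\begin{itemize}
\item If $|Y_n|>\delta_0$, then $U_n=u_{i,n}$ with probability $\rho_i(Y_n)$, and $U_n=0$ otherwise.
\item If $\delta<|Y_n|\le\delta_0$, then $U_n=0$.
\item On $\Omega_n$, $U_n=u_{i,n}$ with probability $h_n\gamma_i$, and $U_n=T_nV_n$ otherwise.
\end{itemize}
By \eqref{eq.disc}, and since $Y_n\to0$ in probability, the contributions of the values $u_{i,n}$ to the gain and the cost converge to $\int D_g\,\d K$ and $\int c(u)\,\d K$. Their contribution to the mean is $O(h_n)$.

We turn to the remaining part. Write $o_\delta(1)$ for terms whose limes superior in $n$, in absolute value, vanishes as $\delta\downarrow0$. By \eqref{eq.disc}, the second moment matrix of $h_n^{-1/2}(Y_n,V_n)1_{\Omega_n}$ is the covariance of $(X,V)$ up to $o_\delta(1)$. Moreover,
\[
\E[V_n1_{\Omega_n}]=O(h_n)\quad\text{and}\quad\E\big[|T_nV_n-V_n|^21_{\Omega_n}\big]\le C\ep'^2h_n ,
\]
where $C$ does not depend on $\delta$ or $\ep'$. By \eqref{eq.taylor} and the Cauchy--Schwarz inequality, the values $T_nV_n$ contribute $\frac12\tr((a-\Sigma)M)+O(\ep')+o_\delta(1)$ to the gain. By Lemma~\ref{lem.uniform}, they contribute at most $\Bc(a)+C\ep'+o_\delta(1)$ to the cost. Their contribution to the mean has norm at most $C\ep'\sqrt{h_n}+O(h_n)$. Choosing first $\ep'$ and then $\delta$ small yields \eqref{eq.almost}.

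\emph{Step 3: lower bound.} Let $v:=\cost(a,K)$. If $v=0$, then $\gain(a,K)=0\le N_n$. Now let $v>0$ and $t\in(0,1)$, and take $\ep$ so small that $t+C_0\ep\le1$ and $t(v+\ep)+C_0^2\ep\le v$. For the pairs from Step 2, put $m_n:=\E[U_n]$. Using an independent randomization, let
\[
U_n':=\begin{cases}U_n&\text{with probability }t,\\-\frac{\sqrt{h_n}}{C_0}\frac{m_n}{|m_n|}&\text{with probability }C_0t|m_n|/\sqrt{h_n}\le C_0\ep,\\0&\text{otherwise.}\end{cases}
\]
Then $\E[U_n']=0$, and $\cost_n(U_n')\le v$ by (C). By \eqref{eq.D}, the gain of $(Y_n,U_n')$ is at least $t\,\gain(a,K)-C\ep$. Letting $\ep\downarrow0$ and then $t\uparrow1$ gives $\liminf_nN_n\ge\gain(a,K)-\theta(v)$.
\end{proof}

\begin{example}[$2$-Wasserstein penalization]\label{ex.two}
Let $c_n(u)=|u|^2$, and let $\theta$ be superlinear. Then (Q) holds with $c=\ph=|\cdot|^2$. For a Brownian triplet $(0,\Sigma,0)$, every $K\in\Kc$ is concentrated on $\{y=0\}$. Optimizing over $K$ for a fixed value $s=\int|u|^2\,\d K$ gives
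\[
\Hc(g)=\sup_{a\in\psd,\,s\ge0}\Big(\frac12\tr\big(a\nabla^2g(0)\big)+s\Lambda(g)-\theta\big(\Bc(a)+s\big)\Big),
\]
where
\[
\Lambda(g):=\sup_{u\ne0}\frac{g(u)-g(0)-\langle\nabla g(0),u\rangle}{|u|^2}\ge0 .
\]
Let $d=1$ and $\Sigma=\sigma^2$. Balls of radius $\varrho\sqrt{h_n}$ correspond to $\theta=\infty\cdot1_{(\varrho^2,\infty)}$, and for $0<\varrho\le\sigma$ we obtain
\[
\Hc(g)=\max_{|\beta|\le\varrho}\Big(\frac12(\sigma+\beta)^2g''(0)+(\varrho^2-\beta^2)\Lambda(g)\Big).
\]
The budget $\varrho^2$ is split between a change of volatility, in either direction, and compensated jumps.
\end{example}

\begin{example}[Bounded displacements]\label{ex.cap}
Let $\theta$ be superlinear and $R>0$. Put $c_n(u)=|u|^2$ for $|u|\le R$ and $c_n(u)=\infty$ otherwise. Again (Q) holds, and all $K\in\Kc$ are concentrated on $\{|u|\le R\}$. The new jumps can thus be capped at any fixed size.
\end{example}

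\section{Non-quadratic perturbation}\label{sec.converse}

We now show that, if (Q) fails, the values $\Hc_n(g)$ depend on the discretization. One Brownian motion and one test function suffice. Fix a positive definite $\Sigma$ and a function
\begin{equation}\label{eq.test}
g\in\Ccinf\quad\text{with}\quad g\ge0\quad\text{and}\quad g(z)=\tfrac12|z|^2\text{ for }|z|\le1 .
\end{equation}
We derive (Q) from the following condition.
\begin{enumerate}
\item[(I)] For any two discretizations $(\mu_n)$ and $(\tilde\mu_n)$ of $(0,\Sigma,0)$, we have $\Hc_n^{\mu_n}(g)-\Hc_n^{\tilde\mu_n}(g)\to0$.
\end{enumerate}
Fix a scale $(r_n)$. Let $\Mc_n$ be the convex set of finitely supported probability measures on $\{|y|\le\sqrt{r_n}\}$ with mean zero and covariance $h_n\Sigma$. Every sequence with $\mu_n\in\Mc_n$ for large $n$ is a discretization of $(0,\Sigma,0)$. For large $n$, and every finitely supported measure $\zeta\ge0$ on $\{|y|\le\sqrt{r_n}\}$,
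\begin{equation}\label{eq.complete}
\zeta(\R^d)\le\tfrac14\ \text{ and }\ h_n\Sigma-2\int yy^\top\d\zeta\in\psd\quad\Longrightarrow\quad\zeta\le\mu\text{ for some }\mu\in\Mc_n .
\end{equation}
Indeed, add to $\zeta$ its reflection at the origin. The missing mass $m$ is at least $\frac12$, and the missing covariance $S$ satisfies $0\le S\le h_n\Sigma$. Both are supplied by equal weights at the $2d$ points $\pm\sqrt{d/m}\,S^{1/2}e_i$, whose norms are $O(\sqrt{h_n})=o(\sqrt{r_n})$. In particular, $\Mc_n\ne\emptyset$.

The next lemma provides multipliers that serve all laws in $\Mc_n$ simultaneously. For $\lambda_n\ge0$ and $m_n\in\R^d$, we define the dual potential $p_n$ and, on $\{c_n(u)<\infty\}$, the gap $\Delta_n$ by
\begin{align*}
p_n(y)&:=\sup_{c_n(u)<\infty}\big(g(y+u)-\langle m_n,u\rangle-\lambda_nc_n(u)\big)\ge g(y)\ge0,\\
\Delta_n(y,u)&:=p_n(y)-g(y+u)+\langle m_n,u\rangle+\lambda_nc_n(u)\ge0 .
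\end{align*}

\begin{lemma}\label{lem.multiplier}
Assume (I). There are $\lambda_n\ge0$ and $m_n\in\R^d$ with $\lambda_n=O(1)$ and $m_n=O(\sqrt{h_n})$, and a null sequence $(\ep_n)$, such that the following holds for large $n$ and all $\mu,\tilde\mu\in\Mc_n$.
\begin{enumerate}
\item[a)] We have $\int p_n\,\d\mu\le Ch_n$ and $\big|\int p_n\,\d\mu-\int p_n\,\d\tilde\mu\big|\le\ep_nh_n$.
\item[b)] Every admissible pair that attains $\Hc_n^\mu(g)$ up to $1/n$ satisfies $\E[\Delta_n(Y,U)]\le(\ep_n+1/n)h_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar H_n:=\sup_{\mu\in\Mc_n}\Hc_n^\mu(g)$ and $\ep_n:=\bar H_n-\inf_{\mu\in\Mc_n}\Hc_n^\mu(g)$. Almost maximizers and almost minimizers form discretizations. Hence $(\bar H_n)$ is bounded by Lemma~\ref{lem.apriori}, and $\ep_n\to0$ by (I).

For $(s,z)\in\R\times\R^d$, let $W_n(s,z)$ be the supremum of $h_n^{-1}\E[g(Y+U)]-\theta(v)$ over all $v\ge0$ and all pairs $(Y,U)$ such that
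\[
\text{the law of }Y\text{ is in }\Mc_n,\qquad\cost_n(U)\le v+s,\qquad\E[U]=h_nz .
\]
Since $\Mc_n$ and $\theta$ are convex, mixing joint laws shows that $W_n$ is concave. It is bounded above and nondecreasing in $s$, and $W_n(0,0)=\bar H_n$. It is finite near the origin. To see this, take $v=v_0$, and let $U$ equal $\sqrt{h_n}z/(C_0|z|)$ with probability $C_0\sqrt{h_n}|z|$ and $0$ otherwise. Therefore $W_n$ has a supergradient $(\lambda_n,m_n)$ at the origin, and $\lambda_n\ge0$. For every $v\ge0$ and every pair of finite cost with $Y\sim\mu\in\Mc_n$, it follows that
\[
h_n^{-1}\E[g(Y+U)]-\theta(v)\le\bar H_n+\lambda_n\big(\cost_n(U)-v\big)+h_n^{-1}\langle m_n,\E[U]\rangle .
\]
Put $\theta^*(\lambda):=\sup_{v\ge0}(\lambda v-\theta(v))\ge0$. We optimize over $v$, and over $U$ as a function on the finite support of $\mu$, and obtain
\begin{equation}\label{eq.dual}
\theta^*(\lambda_n)+\frac1{h_n}\int p_n\,\d\mu\le\bar H_n\quad\text{for all }\mu\in\Mc_n .
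\end{equation}
On the other hand, every pair that is admissible for $\mu$ satisfies
\[
\frac{\E[g(Y+U)]}{h_n}-\theta\big(\cost_n(U)\big)+\frac{\E[\Delta_n(Y,U)]}{h_n}\le\theta^*(\lambda_n)+\frac1{h_n}\int p_n\,\d\mu .
\]
Together with \eqref{eq.dual}, this gives b). It also shows that the left-hand side of \eqref{eq.dual} is at least $\bar H_n-\ep_n$, which gives a).

Finally, $\lambda_nv_0-\theta(v_0)\le\theta^*(\lambda_n)\le\bar H_n$, so that $\lambda_n=O(1)$. By (C) and $g\ge0$, we have $p_n\ge|m_n|\sqrt{h_n}/C_0-C_0\lambda_nh_n$. Hence a) implies $m_n=O(\sqrt{h_n})$.
\end{proof}

Since $g$ is bounded and $p_n$ is finite somewhere, $p_n$ is finite everywhere. We now examine it at the scale $r=(r_n)$ and at the diffusive scale $\sqrt h=(\sqrt{h_n})$.

\begin{proposition}\label{prop.blowup}
Assume (I). Every subsequence has a further subsequence along which, for both $s=r$ and $s=\sqrt h$, the limit
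\[
p_s(\xi):=\lim_{n\to\infty}s_n^{-2}p_n(s_n\xi)
\]
exists for all $\xi\in\R^d$. The functions $p_r$ and $p_{\sqrt h}$ are polynomials of degree at most two with the same Hessian.
\end{proposition}

\begin{proof}
Fix $\xi\in\R^d$. By \eqref{eq.complete}, there are $t>0$ and, for large $n$, measures
\begin{equation}\label{eq.atom}
\mu_n\in\Mc_n\quad\text{with}\quad\mu_n(\{s_n\xi\})\ge th_ns_n^{-2}.
\end{equation}
Lemma~\ref{lem.multiplier} a) gives $0\le s_n^{-2}p_n(s_n\xi)\le C/t$. The functions $s_n^{-2}p_n(s_n\,\cdot\,)+\frac12\|g\|_2|\cdot|^2$ are convex, being suprema of convex functions. A pointwise bounded sequence of finite convex functions has a locally uniformly convergent subsequence \cite[Theorem 10.9]{Rockafellar}. This yields the two limits.

Let $\rho$ and $\rho'$ be finitely supported signed measures, each with total mass zero and first moment zero, such that $\int\xi\xi^\top\d(\rho+\rho')=0$. Let $\zeta_n$ be the sum of the image of $h_nr_n^{-2}\rho$ under $\xi\mapsto r_n\xi$ and the image of $\rho'$ under $\xi\mapsto\sqrt{h_n}\xi$. All moments of $\zeta_n$ up to order two vanish. Its positive part $\zeta_n^+$ has mass $O(1)$ and second moments $O(h_n)$. By \eqref{eq.complete}, there is $t>0$ such that, for large $n$, we have $t\zeta_n^+\le\mu$ for some $\mu\in\Mc_n$. Then $\mu-t\zeta_n\in\Mc_n$ as well, and Lemma~\ref{lem.multiplier} a) gives $t\,|\int p_n\,\d\zeta_n|\le\ep_nh_n$. Dividing by $h_n$ and passing to the limit, we find
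\[
\int p_r\,\d\rho+\int p_{\sqrt h}\,\d\rho'=0 .
\]
Take $\rho'=0$. Then the linear functional $\rho\mapsto\int p_r\,\d\rho$ vanishes whenever the moments of $\rho$ up to order two vanish. It is therefore a linear combination of these finitely many moments, which means that $p_r$ is a polynomial of degree at most two. The same holds for $p_{\sqrt h}$. Taking $\rho'=-\rho$ shows in the same way that $p_r-p_{\sqrt h}$ is affine.
\end{proof}

It remains to recover the cost from the potential.

\begin{theorem}\label{thm.converse}
If Condition (I) holds for one positive definite $\Sigma$ and one function $g$ as in \eqref{eq.test}, then Condition (Q) holds.
\end{theorem}

\begin{proof}
Fix a scale $r$ and an arbitrary subsequence. Pass to a further subsequence as in Proposition~\ref{prop.blowup}. We may also assume that $\lambda_n\to\lambda$ and, for $s\in\{r,\sqrt h\}$, that $m_n/s_n\to m_s$ and that $s_n^{-2}c_n(s_n\,\cdot\,)$ has a $\Gamma$-limit $\ph_s$. By (L), $\ph_{\sqrt h}=\ph$. It suffices to show that $\ph$ is a positive definite quadratic form and that $\ph_r=\ph$.

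We claim that, for all $\xi\in\R^d$,
\begin{equation}\label{eq.max}
p_s(\xi)=\max_{\ph_s(w)<\infty}\Big(\tfrac12|\xi+w|^2-\langle m_s,w\rangle-\lambda\ph_s(w)\Big).
\end{equation}
If $\ph_s(w)<\infty$, insert $u=s_nw_n$ in the definition of $p_n(s_n\xi)$, where $(w_n)$ is a recovery sequence for $w$. By \eqref{eq.test}, this shows that $p_s(\xi)$ dominates every term on the right-hand side.

To find a maximizer, take $\mu_n$ as in \eqref{eq.atom} and admissible pairs $(Y_n,U_n)$ that attain $\Hc_n^{\mu_n}(g)$ up to $1/n$. By Lemma~\ref{lem.apriori} a) and Lemma~\ref{lem.multiplier} b),
\[
\E\big[c_n(U_n)\,\big|\,Y_n=s_n\xi\big]=O(s_n^2)\quad\text{and}\quad\E\big[\Delta_n(Y_n,U_n)\,\big|\,Y_n=s_n\xi\big]=o(s_n^2).
\]
Both integrands are nonnegative. Markov's inequality therefore provides points $w_n$ with $c_n(s_nw_n)=O(s_n^2)$ and $\Delta_n(s_n\xi,s_nw_n)=o(s_n^2)$. By (C), the sequence $(w_n)$ is bounded. Along a subsequence, $w_n\to w$ and $s_n^{-2}c_n(s_nw_n)\to v<\infty$, where $v\ge\ph_s(w)$. Thus
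\[
p_s(\xi)=\tfrac12|\xi+w|^2-\langle m_s,w\rangle-\lambda v\le\tfrac12|\xi+w|^2-\langle m_s,w\rangle-\lambda\ph_s(w),
\]
and \eqref{eq.max} follows.

Put $\hat p_s:=p_s-\frac12|\cdot|^2$, and let $\Psi_s(w):=\lambda\ph_s(w)+\langle m_s,w\rangle-\frac12|w|^2$ on $\{\ph_s<\infty\}$. Then \eqref{eq.max} reads
\[
\hat p_s(\xi)=\max_{\ph_s(w)<\infty}\big(\langle\xi,w\rangle-\Psi_s(w)\big).
\]
By Proposition~\ref{prop.blowup}, the two polynomials $\hat p_s$ have a common Hessian $P$. Since $\ph$ is bounded on the ball of radius $1/C_0$, we have $\hat p_{\sqrt h}(\xi)\ge|\xi|/C_0-C$. Hence $P$ is positive definite.

A maximizer $w$ at $\xi$ is a subgradient of $\hat p_s$ at $\xi$, so that $w=\nabla\hat p_s(\xi)$. As $P$ is invertible, every $w\in\R^d$ is the maximizer at some $\xi$. Consequently, $\ph_s$ is finite everywhere and $\Psi_s$ is the convex conjugate of $\hat p_s$. Thus $\lambda\ph_s$ is a polynomial of degree two with Hessian $\id+P^{-1}$, and in particular $\lambda>0$. Since $\ph_s\ge0=\ph_s(0)$, we conclude that
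\[
\ph_s(w)=\frac1{2\lambda}\big\langle(\id+P^{-1})w,w\big\rangle\quad\text{for both }s=r\text{ and }s=\sqrt h .\qedhere
\]
\end{proof}

\begin{example}[Diffusively rescaled costs]
Let $c_n(u)=h_n\ph(u/\sqrt{h_n})$, which is the scaling used for martingale transport in \cite{FKN26}. Here $\ph\ge0$ is lower semicontinuous and bounded near the origin, with $\ph(0)=0$ and $\liminf_{|w|\to\infty}\ph(w)/|w|^2>0$. Then (C) holds, and (Q) holds if and only if $\ph$ is a quadratic form. In particular, (I) fails for every such $\ph$ of superquadratic growth.
\end{example}

\begin{example}[Shrinking displacements]
One may try to remove the jumps in Example~\ref{ex.cap} by replacing $R$ with a scale $(R_n)$ such that $R_n/\sqrt{h_n}\to\infty$. We still have $\ph=|\cdot|^2$, but (Q) fails at the scale $(R_n)$, and so does (I). Thus it is not enough for the cost to be quadratic at the diffusive scale.
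\end{example}

\begin{example}[$p$-Wasserstein balls]\label{ex.p}
Let $d=1$, $2<p<\infty$ and $0<\varrho\le\sigma$. Take $c_n(u)=h_n|u/\sqrt{h_n}|^p$ and $\theta=\infty\cdot1_{(\varrho^p,\infty)}$, so that the constraint is $\|U\|_{L^p}\le\varrho\sqrt{h_n}$. For $\sigma\sqrt{h_n}\le s_n\to0$, let $\mu_n$ put mass $\sigma^2h_n/(2s_n^2)$ at each of the points $\pm s_n$ and the remaining mass at $0$. This is a discretization of $(0,\sigma^2,0)$. Since $\E[U^21_{\{|U|>\delta\}}]=O(h_n^{p/2})$ for every $\delta>0$, Taylor's formula gives
\[
\Hc_n(f)=\sup_{(Y,U)}\frac{\E[(Y+U)^2]}{2h_n}f''(0)+o(1)\quad\text{for all }f\in\Cb^2,
\]
where the supremum runs over the admissible pairs that satisfy the constraint.

For the binomial walk, $s_n=\sigma\sqrt{h_n}$. The triangle inequality and the choices $U=\pm\varrho Y/\sigma$ yield
\[
\Hc_n(f)\to\max_{\sigma-\varrho\le\beta\le\sigma+\varrho}\tfrac12\beta^2f''(0).
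\]
If instead $s_n/\sqrt{h_n}\to\infty$, then $\|Y\|_{L^q}=o(\sqrt{h_n})$ for the conjugate exponent $q<2$. Hence $\E[YU]=o(h_n)$, uniformly in $U$. The choices $U=0$ and $U=\pm\varrho\sqrt{h_n}$ with an independent fair sign now yield
\[
\Hc_n(f)\to\max_{\sigma\le\beta\le\sqrt{\sigma^2+\varrho^2}}\tfrac12\beta^2f''(0).
\]
By Theorem~\ref{thm.chernoff} below, the iterated evaluations converge in both cases, to different semigroups.
\end{example}

\section{Chernoff approximation and invariance principle}\label{sec.chernoff}

The results obtained so far concern a single time step. To pass to the iterated evaluations, we consider
\begin{equation}\label{eq.An}
(A_nf)(x):=\frac{(I_nf)(x)-f(x)}{h_n}=\frac{f(\psi_n(x))-f(x)}{h_n}+\Hc_n\big(f(\psi_n(x)+\cdot\,)\big).
\end{equation}
By (D), $|F_n(x)|\le C(1+|x|)$. After discarding finitely many $n$, every point $z$ on the segment from $x$ to $\psi_n(x)$ satisfies $1+|z|\ge\frac12(1+|x|)$. Hence, for $f\in\Cb^1$,
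\begin{equation}\label{eq.drift}
h_n^{-1}\|f\circ\psi_n-f\|_\infty\le C\sup_z\,(1+|z|)|\nabla f(z)| .
\end{equation}

\subsection{Recovery of the generator}
The iterated evaluations determine $A_nf$ asymptotically, whether or not they converge.

\begin{proposition}\label{prop.recover}
For every discretization and every $f\in\Ccinf$,
\[
\lim_{t\downarrow0}\limsup_{n\to\infty}\bigg\|\frac{I_n^{\lfloor t/h_n\rfloor}f-f}t-A_nf\bigg\|_\infty=0 .
\]
\end{proposition}

\begin{proof}
The first term on the right-hand side of \eqref{eq.An} is supported in a fixed ball and converges uniformly to $\langle F,\nabla f\rangle$. By Lemma~\ref{lem.apriori} b), the second term is bounded and Lipschitz in $x$ and vanishes as $|x|\to\infty$, all uniformly in $n$. Hence $(A_nf)$ is relatively compact in the space of continuous functions vanishing at infinity.

Given $\ep>0$, we can thus choose $g_n$ from a finite subset of $\Ccinf$ with $\|g_n-A_nf\|_\infty\le\ep$. By Lemma~\ref{lem.apriori} b) and \eqref{eq.drift}, there is a constant $C'$, depending on $\ep$, such that $\|A_n(f+sg_n)-A_nf\|_\infty\le C's$ for $s\in[0,1]$. Therefore
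\[
\big\|I_n(f+sg_n)-f-(s+h_n)g_n\big\|_\infty\le h_n(\ep+C's).
\]
Since $I_n$ is a contraction, induction gives $\|I_n^kf-f-kh_ng_n\|_\infty\le kh_n(\ep+C'kh_n)$ for $kh_n\le1$. For $t\le1$, the limes superior in the statement is thus at most $2\ep+C't$.
\end{proof}

\subsection{Convergence of the iterates}
By a convex monotone semigroup we mean a family $(S_t)_{t\ge0}$ of convex monotone operators on $\Cb$ with $S_0=\id$ and $S_{s+t}=S_sS_t$, such that $S_tf\to f$ in the mixed topology as $t\downarrow0$.

\begin{theorem}[Chernoff approximation]\label{thm.chernoff}
Suppose that, for a given discretization, $\Hc_n$ converges pointwise on $\Cb^2$ to a functional $\Hc$. Then there is a convex monotone semigroup $(S_t)_{t\ge0}$, which depends only on $\Hc$ and $F$, such that
\begin{equation}\label{eq.chernoff}
I_n^{k_n}f_n\to S_tf\quad\text{whenever }k_nh_n\to t\text{ and }f_n\to f,
\end{equation}
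where the functions converge in the mixed topology. For $f\in\Ccinf$, the quotient $(S_tf-f)/t$ converges uniformly, as $t\downarrow0$, to
\[
(Af)(x):=\langle F(x),\nabla f(x)\rangle+\Hc\big(f(x+\cdot\,)\big).
\]
\end{theorem}

\begin{proof}
We use the last formula to define $Aw$ for all $w\in\Cb^2$. By \eqref{eq.stable} and \eqref{eq.An},
\begin{equation}\label{eq.consistent}
(A_nw_n)(x_n)\to(Aw)(x)
\end{equation}
whenever $x_n\to x$, $\sup_n\|w_n\|_2<\infty$, and $[w_n-w]_R\to0$ for all $R<\infty$.

Let $f\in\Ccinf$ and $u_n(t):=I_n^{\lfloor t/h_n\rfloor}f$. These functions are bounded by $\|f\|_\infty$, and their Lipschitz constants are at most $e^{\omega t}\|\nabla f\|_\infty$. By contractivity, $\|I_n^{k+1}f-I_n^kf\|_\infty\le h_n\|A_nf\|_\infty\le Ch_n$. By the Arzel\`a--Ascoli theorem, every subsequence of $(u_n)$ has a further subsequence that converges locally uniformly on $[0,\infty)\times\R^d$. Let $u$ be such a limit. Let $\tilde u$ be another one, obtained from operators $\tilde I_n$ that may belong to a different discretization with the same $\Hc$ and $F$. We show that $\tilde u\le u$ on $[0,T]\times\R^d$ for every $T>0$.

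Let $\ell$ bound, on $[0,T+1]$, the Lipschitz constants of $u_n$ in space and those of $u$ in space and in time. For $\ep\in(0,1)$, let $\rho$ be a smooth probability density with compact support in $(0,\ep)\times\{|z|<\ep\}$. Put $u_n^\ep(t,x):=\int u_n(t+s,x+z)\rho(s,z)\,\d s\,\d z$, and define $u^\ep$ in the same way. For $t\le T$ and $(s,z)$ in the support of $\rho$, Condition (D) gives
\[
u_n(t+s+h_n,x+z)=\big(J_nu_n(t+s)\big)\big(\psi_n(x+z)\big)\ge\big(J_nu_n(t+s)\big)\big(\psi_n(x)+z\big)-\omega\ell\ep h_n .
\]
We integrate against $\rho$. As $J_n$ is a supremum of affine operators that commute with translations, we obtain $u_n^\ep(t+h_n)\ge I_nu_n^\ep(t)-\omega\ell\ep h_n$. Each derivative of $u_n^\ep$ is bounded uniformly in $n$ and converges locally uniformly along the subsequence. Hence \eqref{eq.consistent} yields
\[
\partial_tu^\ep\ge Au^\ep-\omega\ell\ep\quad\text{on }[0,T]\times\R^d .
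\]

Choose $r\ge2\|f\|_\infty$ with $r\ge\sup_{t\le T}\|u^\ep(t)\|_2$. With $\chi_j$ from Lemma~\ref{lem.local}, put
\[
w(t,x):=u^\ep(t,x)+r\chi_j(x)+2\ell\ep+(\omega\ell+2)\ep t .
\]
For large $j$, Lemma~\ref{lem.local} a) implies $\partial_tw\ge Aw+\ep$ on $[0,T]\times\R^d$. Moreover, $w(0)\ge f$, and $w\ge\|f\|_\infty$ outside the compact support $E_j$ of $1-\chi_j$. By \eqref{eq.consistent} and compactness, we have $\tilde I_nw(t)\le w(t+h_n)$ on $E_j$ for all $t\in[0,T]$, once $n$ is large. It follows by induction that $\tilde I_n^kf\le w(kh_n)$ for $kh_n\le T$. Indeed, on $E_j$ we use monotonicity, and outside $E_j$ we use $\tilde I_n^kf\le\|f\|_\infty$. Thus $\tilde u\le w$. Letting $j\to\infty$ and then $\ep\downarrow0$ gives $\tilde u\le u$.

By symmetry, $\tilde u=u$. This proves \eqref{eq.chernoff} for $f_n=f\in\Ccinf$, with a limit that is continuous in $t$ and depends only on $\Hc$ and $F$. By Lemma~\ref{lem.local} b) and approximation, these statements extend to arbitrary $f_n\to f$ in $\Cb$. Convexity and monotonicity pass to the limit. The semigroup property follows by applying \eqref{eq.chernoff} to $f_n=I_n^{\lfloor s/h_n\rfloor}f$. The statement about the generator follows from Proposition~\ref{prop.recover} and \eqref{eq.consistent}.
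\end{proof}

\subsection{Characterization of invariance}
We can now answer the question from the introduction.

\begin{theorem}[Invariance principle and its converse]\label{thm.main}
Under Conditions (D), (C), (G) and (L), the following statements are equivalent.
\begin{enumerate}
\item[(i)] Condition (Q) holds.
\item[(ii)] For every L\'evy triplet, there is a convex monotone semigroup $(S_t)_{t\ge0}$ such that \eqref{eq.chernoff} holds for all discretizations of this triplet.
\item[(iii)] There is a positive definite $\Sigma$ such that the operators $I_n$ and $\tilde I_n$ of any two discretizations of $(0,\Sigma,0)$ satisfy
\[
\big(I_n^{\lfloor t/h_n\rfloor}f\big)(0)-\big(\tilde I_n^{\lfloor t/h_n\rfloor}f\big)(0)\to0\quad\text{for all }t>0\text{ and }f\in\Ccinf .
\]
\end{enumerate}
In this case, the generator of $(S_t)_{t\ge0}$ is given on $\Ccinf$ by $(Af)(x)=\langle F(x),\nabla f(x)\rangle+\Hc(f(x+\cdot\,))$, with $\Hc$ as in \eqref{eq.limitH}.
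\end{theorem}

\begin{proof}
Theorems~\ref{thm.generator} and~\ref{thm.chernoff} show that (i) implies (ii) and the formula for the generator. Clearly, (ii) implies (iii). Assume (iii), and let $g$ be as in \eqref{eq.test}. By Proposition~\ref{prop.recover}, $(A_ng)(0)-(\tilde A_ng)(0)\to0$ for any two discretizations of $(0,\Sigma,0)$. The first term in \eqref{eq.An} is the same for both, and $\psi_n(0)\to0$. Hence \eqref{eq.stable} yields Condition (I), and Theorem~\ref{thm.converse} gives (i).
\end{proof}

\begin{corollary}\label{cor.nonlocal}
In the setting of Theorem~\ref{thm.main}, assume (iii). Then the limiting generator $A$ for the Brownian triplet $(0,\Sigma,0)$ is nonlocal. More precisely, for every $\delta>0$ there is $f\in\Ccinf$ with support in $\{0<|z|<\delta\}$ and $(Af)(0)>0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm.main}, (Q) holds. Apply Lemma~\ref{lem.uniform} with $\ep=\frac12$ at a sufficiently small $u\ne0$. A cluster point $u'$ of $(T_nu)$ satisfies $0<|u'|<\delta$ and $c(u')<\infty$. Choose $t>0$ with $tc(u')\le v_0$. In \eqref{eq.limitH}, take $a=\Sigma$, and let $K$ be the point mass of weight $t$ at $(0,u')$. If $f\in\Ccinf$ vanishes near the origin, we obtain $(Af)(0)\ge tf(u')-\theta(v_0)$. This is positive when $f(u')$ is large.
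\end{proof}

\appendix

\section{Auxiliary results}

The following lemma handles the possibly unbounded drift in Section~\ref{sec.chernoff}. We write $\|\cdot\|_{\infty,E}$ for the supremum norm over a set $E$.

\begin{lemma}\label{lem.local}
Let $\chi\colon\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $\chi_j(x):=\chi(j^{-1}\log(1+|x|^2))$, and fix a discretization.
\begin{enumerate}
\item[a)] For every $r>0$,
\[
\lim_{j\to\infty}\sup_n\sup_{\|f\|_2\le r}\|A_n(f+r\chi_j)-A_nf\|_\infty=0 .
\]
\item[b)] For all $\ep,r,T>0$ and every compact set $E$, there is a compact set $E'$ such that
\[
\|I_n^kf-I_n^kg\|_{\infty,E}\le\|f-g\|_{\infty,E'}+\ep
\]
whenever $kh_n\le T$ and $f,g\in\Cb$ satisfy $\|f\|_\infty,\|g\|_\infty\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) We have $(1+|x|)|\nabla\chi_j(x)|+|\nabla^2\chi_j(x)|\le C/j$. By \eqref{eq.An}, \eqref{eq.drift} and Lemma~\ref{lem.apriori} b), the norm in question is at most $C(R/j+\eta(R))$ for all $R\ge1$, where $C$ depends on $r$. Let $j\to\infty$ and then $R\to\infty$.

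b) Let $E'$ be the support of $1-\chi_j$, so that $f\le g+\|f-g\|_{\infty,E'}+2r\chi_j$. Let $\lambda\in(0,1)$ and $r':=2r/\lambda$. By convexity and monotonicity,
\[
I_n^k(g+2r\chi_j)\le(1-\lambda)I_n^kg+\lambda I_n^k(g+r'\chi_j)\le I_n^kg+2\lambda r+\lambda I_n^k(r'\chi_j).
\]
By induction, $I_n^k(r'\chi_j)\le r'\chi_j+kh_n\|A_n(r'\chi_j)\|_\infty$. First choose $\lambda$ with $2\lambda r\le\ep/2$. Then, using a) and $A_n0=0$, choose $j$ such that $\chi_j=0$ on $E$ and $T\sup_n\|A_n(r'\chi_j)\|_\infty\le\ep/2$. This bounds $I_n^kf-I_n^kg$ on $E$ as required. Exchanging $f$ and $g$ gives the claim.
\end{proof}

\end{document}
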